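# A Short Analysis of GPGapE for Top-$m$ Data Values Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Data selection often needs only the $m$ most valuable points of a dataset. The GPGapE algorithm of Lin et al. (2025) finds them by fitting a Gaussian process (GP) to noisy marginal contributions. Its analysis combines an imported self-normalized inequality, calculations with inverse operators, and three imported bandit lemmas. We give a short, self-contained proof of its correctness and of its stopping bound, using Ville's inequality as the only concentration result. We bound a Gaussian mixture from below by the AM–GM inequality and apply the result to one explicit function, the residual of the GP predictor. No square is completed, no confidence ellipsoid is built, and no operator on the feature space is inverted. One pigeonhole observation then gives both guarantees without case analysis. The proof covers all noise parameters $\lambda\ge1$ at once and slightly improves the stopping bound.

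## 1 Introduction

The Shapley value measures how much a data point contributes to a trained model (Ghorbani & Zou, 2019). Every sample used to estimate it requires model training, so it pays to stop as soon as the best $m$ points are known. Lin et al. (2025) propose GPGapE for this task. Their main theorem (Theorem 4.1) says that its output is $\varepsilon$-accurate with probability at least $1-\delta$. A companion result (Theorem 4.2) bounds the number of queries.

Their proofs rest on Chowdhury & Gopalan (2017) and Réda et al. (2021). The shortest alternative we know replaces the first of these with likelihood mixing (Flynn & Reeb, 2025; Kirschner et al., 2025). That route evaluates a Gaussian mixture, rearranges the result into an ellipsoid in feature space, and translates the ellipsoid into the kernel formulas used by the algorithm. Yet the algorithm only ever compares two data points. **Can we bound the error of such a comparison directly?**

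We can, because the error and the variance of a comparison are both simple expressions in a single function. Our contributions are:

- Proving *correctness*, with the original confidence parameter and for every kernel, from one AM–GM inequality and one linear identity.
- Proving the *stopping bound* from the same ingredients, with $\max(\varepsilon,(\varepsilon+G_a)/3)$ improved to $\max(\varepsilon,G_a/2)$.
- Identifying two necessary repairs to the printed statements: a time index in the pseudo-code, and a kernel normalization in the stopping bound. Appendix B gives a counterexample for each.

## 2 Setting and Preliminaries

### 2.1 Data valuation and Shapley value

Let $z_1,\dots,z_n$ be data points in a domain $D$, and let $N=\{1,\dots,n\}$. For a utility $U:2^N\to\mathbb R$, the Shapley value of $z_i$ is
$$\varphi_i=\mathbb E[U(S\cup\{i\})-U(S)],$$
where $S$ is the set of predecessors of $i$ in a uniformly random ordering of $N$. A sampled marginal contribution is therefore a noisy observation of $\varphi_i$.

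### 2.2 Settings

Fix $1\le m<n$, $\varepsilon\ge0$ and $\delta\in(0,1]$. As in Lin et al. (2025), assume $\varphi_1\ge\dots\ge\varphi_m>\varphi_{m+1}\ge\dots\ge\varphi_n$, and put
$$\mathcal S_m^{*,\varepsilon}=\{a:\varphi_a\ge\varphi_m-\varepsilon\},\qquad G_a=\begin{cases}\varphi_a-\varphi_{m+1},&a\le m,\\ \varphi_m-\varphi_a,&a>m.\end{cases}$$
Let $k$ be a positive-semidefinite kernel on $D$. Norms and inner products of functions are those of its reproducing kernel Hilbert space (RKHS). We write $h(i)$ for $h(z_i)$ and $k(i,j)$ for $k(z_i,z_j)$.

**$R$-sub-Gaussian noise.** Query $t$ selects $a_t\in N$ and returns $y_t=\varphi_{a_t}+\eta_t$. For some filtration $(\mathcal F_t)$, the index $a_t$ is $\mathcal F_{t-1}$-measurable and $\eta_t$ is $\mathcal F_t$-measurable. For $R>0$, the noise is $R$-sub-Gaussian if
$$\mathbb E[e^{\alpha\eta_t}\mid\mathcal F_{t-1}]\le e^{\alpha^2R^2/2}\quad\text{for all }\alpha\in\mathbb R.$$
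This is the usual conditional meaning, which the original proof also uses.

**Gaussian process.** Let $K_t=[k(a_r,a_s)]_{r,s\le t}$ and $\mathbf k_t(i)=[k(a_s,i)]_{s\le t}$. The posterior with noise parameter $\lambda$ is
$$\mu_t(i)=\mathbf k_t(i)^\top(K_t+\lambda I)^{-1}y_{1:t},\qquad k_t(i,j)=k(i,j)-\mathbf k_t(i)^\top(K_t+\lambda I)^{-1}\mathbf k_t(j),\tag{1}$$
with $\sigma_t^2(i)=k_t(i,i)$. The maximum information gain $\gamma_t$ is the supremum of $\frac12\ln\det(I+K_t/\lambda)$ over sequences of $t$ points of $D$. It is nondecreasing in $t$ and nonincreasing in $\lambda$. For real $u\ge0$ we set $\gamma_u=\gamma_{\lfloor u\rfloor}$.

**Ville's inequality (Ville, 1939).** If $(M_t)_{t\ge0}$ is a nonnegative supermartingale with $M_0=1$, then with probability at least $1-\delta$ we have $M_t\le1/\delta$ for all $t$.

## 3 Related Works

**Confidence bounds for kernel regression.** The method of mixtures goes back to Robbins & Siegmund (1970) and de la Peña et al. (2004). Our supermartingale is that of Abbasi-Yadkori et al. (2011), and Lemma A.1 is their inequality in dual form. We claim no novelty for that statement. Flynn & Reeb (2025) and Kirschner et al. (2025) obtain smaller radii by mixing likelihoods. Other derivations use rank-one updates (Maran & Szepesvári, 2026) or regret bounds (Chen et al., 2026).

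The ideas behind our two lemmas also have precedents. Shifted Gaussians appear, through a relative-entropy formula, in Kakade et al. (2005), Ziemann (2024) and Chugg & Ramdas (2025). Our AM–GM step is the classical symmetrization behind Borell's inequality for shifts of symmetric sets. Identity (6) is a form of the known RKHS description of the posterior variance (Kanagawa et al., 2018; Vakili et al., 2021).

**Top-$m$ arms identification.** GPGapE descends from LUCB (Kalyanakrishnan et al., 2012), UGapE (Gabillon et al., 2012) and $m$-LinGapE (Réda et al., 2021). Our pigeonhole observation is close to Lemma 1 of Réda et al., and the final count of queries is standard. We use the observation to replace both their correctness proof and their Lemma 4.

**Comparison.** The table shows what is saved relative to the shortest earlier route we know.

| Step | Likelihood mixing with Réda et al. | This paper |
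|---|---|---|
| Gaussian mixture | Evaluate it by completing a square | AM–GM |
| Passage to $\mu_t$ and $k_t$ | Ellipsoid, then conversion to kernel formulas | One linear identity |
| Decay of the variance | Separate matrix lemma | The same identity |
| Correctness at stopping | Argument by contradiction | One pigeonhole step |
| Gaps of queried points | Separate lemma, by cases | That step and its mirror image |

## 4 Top-$m$ Data Values Identification

### 4.1 GPGapE algorithm

Define the confidence parameter, the width and the gap index by
$$C_{\delta,t}=B+R\sqrt{2(\gamma_t+1+\ln(1/\delta))},\qquad W_t(i,j)=\sqrt{\sigma_t^2(i)+\sigma_t^2(j)-2k_t(i,j)},$$
$$B_t(i,j)=\mu_t(i)-\mu_t(j)+C_{\delta,t}W_t(i,j).$$

**Algorithm 1 (GPGapE).** For $t=0,1,2,\dots$, with ties broken arbitrarily:

1. Let $J_t$ consist of the $m$ indices with the largest $\mu_t$.
2. Let $(c_t,b_t)$ maximize $B_t(i,j)$ over $i\notin J_t$ and $j\in J_t$.
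3. If $B_t(c_t,b_t)\le\varepsilon$, set $\tau_\delta=t$ and return $\hat{\mathcal S}_m=J_t$.
4. Otherwise query $a_{t+1}\in\arg\max_{a\in\{b_t,c_t\}}\sigma_t(a)$.

**The stopping test.** Steps 2 and 3 use the same posterior. This is the rule of Réda et al. (2021), whose correctness theorem the original proof invokes. The pseudo-code printed in Lin et al. (2025) instead tests the old pair against the updated posterior. Read literally, it is incorrect (Appendix B.1).

**The noise parameter.** Lin et al. prescribe $\lambda=1+2/\tau_\delta$, which is not known in advance. We allow round $t$ to use any $\lambda=\lambda_t\ge1$ in (1) and in $\gamma_t$, even a random one, as long as the queries obey Sec. 2.2. This covers their prescription whenever it defines such a run. It also covers the implementable choice $\lambda_t=1+2/\max(t,1)$.

### 4.2 Correctness and stopping iteration

**Theorem 4.1** (Correctness)**.** *Suppose the noise is $R$-sub-Gaussian, $\varphi_i=f(z_i)$ for some $f$ in the RKHS with $\|f\|\le B$, and $\lambda_t\ge1$. With probability at least $1-\delta$, if GPGapE stops then $\hat{\mathcal S}_m\subseteq\mathcal S_m^{*,\varepsilon}$.*

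Appendix A.1 contains the whole proof. The idea is to view the noise in the estimate of $\varphi_i-\varphi_j$ as the correlation of $\eta_{1:t}$ with the function $k_t(\cdot,i)-k_t(\cdot,j)$. If any function correlated too well with the noise, AM–GM would force a supermartingale to be large.

**Theorem 4.2** (Stopping iteration)**.** *Suppose in addition that $\lambda_t\in[1,3]$ is constant or nonincreasing. Let $n_0=|\{a\in N:k(a,a)>3\}|$. On the same event as in Theorem 4.1,*
$$\tau_\delta\le\inf\Big\{u>0:\ u>1+n_0+\sum_{a\in N}\frac{12\,C_{\delta,u}^2}{\max(\varepsilon,G_a/2)^2}\Big\}.\tag{2}$$

See Appendix A.2 for the proof. Since $\max(\varepsilon,G_a/2)\ge(\varepsilon+G_a)/3$, this implies the bound of Lin et al. whenever $n_0=0$, and in particular when $k\le1$. They state that normalization only in their Proposition 4.3, but their stopping bound is false for unrestricted kernels (Appendix B.2).

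**Proposition 4.3** (Query complexity)**.** *In Theorem 4.2, let $D\subset\mathbb R^d$ be compact and convex, and let $k\le1$. Fix $D,k,B,R,\delta$ and a positive lower bound $\Delta$ on all $\max(\varepsilon,G_a/2)$, such as $\Delta=\varepsilon>0$. On the same event, $\tau_\delta=O(n\log n)$ for the linear kernel and $\tau_\delta=O(n\log^{d+1}n)$ for the radial basis function (RBF) kernel.*

This follows by substitution into (2), as shown in Appendix A.3.

## 5 Conclusion and Limitation

The guarantees of GPGapE follow from Ville's inequality, AM–GM, a residual identity and counting. We still use a Gaussian mixture. What we remove is its exact evaluation and the operator algebra that follows. We do not improve the order of $C_{\delta,t}$; for general kernels and adaptive designs, a $\sqrt{\gamma_t}$ term in GP confidence widths is unavoidable (Hu & Simchi-Levi, 2026).

## A Proofs for the Theoretical Results

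### A.1 Proof for Theorem 4.1

Let $\psi_i=k(\cdot,z_i)$, so that $\langle h,\psi_i\rangle=h(i)$. Let $H$ be the finite-dimensional span of $\psi_1,\dots,\psi_n$. For $h\in H$ put
$$S_t(h)=\sum_{s\le t}\eta_sh(a_s),\qquad q_t(h)=\|h\|^2+\sum_{s\le t}h(a_s)^2,\qquad \ell_t=\tfrac12\ln\det(I+K_t)+\ln\tfrac1\delta .$$
All processes are frozen when the algorithm stops.

**Lemma A.1.** *With probability at least $1-\delta$, we have $|S_t(h)|\le R\sqrt{2\ell_t\,q_t(h)}$ for all $t\ge0$ and all $h\in H$.*

*Proof.* Let $F_t(g)=\exp(S_t(g)/R-q_t(g)/2)$ and $M_t=\int_HF_t(g)\,dg$, with Lebesgue measure scaled so that $M_0=1$. The ratio
$$F_t(g)/F_{t-1}(g)=\exp\big(\eta_tg(a_t)/R-g(a_t)^2/2\big)$$
has conditional mean at most $1$. By Tonelli's theorem, $M_t$ is a supermartingale. So with probability at least $1-\delta$, $M_t\le1/\delta$ for all $t$.

Since $S_t$ is linear and $q_t$ obeys the parallelogram law, the geometric mean of $F_t(h+g)$ and $F_t(h-g)$ is $F_t(h)e^{-q_t(g)/2}$. Invariance of $dg$ and AM–GM give
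$$\frac1\delta\ge M_t=\int\frac{F_t(h+g)+F_t(h-g)}2\,dg\ge F_t(h)\int e^{-q_t(g)/2}\,dg=\frac{F_t(h)}{\sqrt{\det(I+K_t)}}.\tag{3}$$
For the last equality, note that $X=(g(a_s))_{s\le t}$ has law $\mathcal N(0,K_t)$ under $e^{-\|g\|^2/2}dg$. Diagonalizing $K_t$ gives $\mathbb Ee^{-X^\top X/2}=\det(I+K_t)^{-1/2}$.

Apply (3) to $\alpha h$ and take logarithms. Then $\alpha S_t(h)/R\le\alpha^2q_t(h)/2+\ell_t$ for every real $\alpha$, which is the claim. $\square$

Call this event $\mathcal E$. Its definition does not involve $\lambda$, and everything below is deterministic on it.

**Lemma A.2.** *On $\mathcal E$, we have $\varphi_i-\varphi_j\le B_t(i,j)$ for all $t,i,j$ and all $\lambda\ge1$.*

*Proof.* For $v\in H$, define its prediction weights and its residual by
$$w=(K_t+\lambda I)^{-1}[v(a_s)]_{s\le t},\qquad h=v-\sum_{s\le t}w_s\psi_{a_s}.$$
Then $h(a_s)=v(a_s)-(K_tw)_s=\lambda w_s$, so
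$$v=h+\frac1\lambda\sum_{s\le t}h(a_s)\psi_{a_s}.\tag{4}$$
Take the inner product of (4) with $f$, using $f(a_s)=y_s-\eta_s$, and then with $h$:
$$\langle v,f\rangle-w^\top y_{1:t}=\langle h,f\rangle-S_t(h)/\lambda,\tag{5}$$
$$\langle v,h\rangle=\|h\|^2+\frac1\lambda\sum_{s\le t}h(a_s)^2.\tag{6}$$

Choose $v=\psi_i-\psi_j$ and write $W=W_t(i,j)$. By (1), $w^\top y_{1:t}=\mu_t(i)-\mu_t(j)$ and $h=k_t(\cdot,i)-k_t(\cdot,j)$. Thus $\langle v,h\rangle=h(i)-h(j)=W^2$.

Since $\lambda\ge1$, (6) gives $\|h\|\le W$ and $q_t(h)\le\lambda W^2$. Bernoulli's inequality $1+x\le(1+x/\lambda)^\lambda$, applied to the eigenvalues of $K_t$, gives $\ell_t\le\lambda(\gamma_t+\ln(1/\delta))$. By (5) and Lemma A.1,
$$\begin{aligned}(\varphi_i-\varphi_j)-(\mu_t(i)-\mu_t(j))&\le B\|h\|+\frac R\lambda\sqrt{2\ell_tq_t(h)}\\&\le\Big(B+R\sqrt{2(\gamma_t+\ln(1/\delta))}\Big)W\le C_{\delta,t}W.\qquad\square\end{aligned}$$

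*Proof of Theorem 4.1.* Work on $\mathcal E$ and let $\beta_t=\max(B_t(c_t,b_t),0)$. By Lemma A.2 and the choice of $(c_t,b_t)$,
$$\varphi_i\le\varphi_j+\beta_t\qquad\text{for all }i\notin J_t,\ j\in J_t.\tag{7}$$
Fix $j\in J_t$. The $n-m+1$ indices in $(N\setminus J_t)\cup\{j\}$ all have value at most $\varphi_j+\beta_t$, and one of them lies in $\{1,\dots,m\}$. Hence
$$\varphi_m\le\varphi_j+\beta_t\qquad\text{for all }j\in J_t.\tag{8}$$
At stopping, $\beta_t\le\varepsilon$, so $J_t\subseteq\mathcal S_m^{*,\varepsilon}$. $\square$

### A.2 Proof for Theorem 4.2

Let $\Delta_a=\max(\varepsilon,G_a/2)>0$, and let $N_t(a)$ count the occurrences of $a$ among $a_1,\dots,a_t$.

**Lemma A.3.** *On $\mathcal E$, if $t<\tau_\delta$ and $a=a_{t+1}$, then $N_{t+1}(a)\le12C_{\delta,t}^2/\Delta_a^2+\mathbb 1[k(a,a)>3]$.*

*Proof.* Write $b,c,\beta$ for $b_t,c_t,\beta_t$, and let $\rho=C_{\delta,t}W_t(b,c)$. The algorithm has not stopped and $\mu_t(c)\le\mu_t(b)$, so $\varepsilon<\beta=B_t(c,b)\le\rho$.

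By (7), the $m+1$ indices in $J_t\cup\{c\}$ all have value at least $\varphi_c-\beta$, so $\varphi_{m+1}\ge\varphi_c-\beta$. Together with (8) and Lemma A.2, this gives
$$\varphi_m-\varphi_b\le\beta,\qquad\varphi_b-\varphi_c\le B_t(b,c)=2\rho-\beta,\qquad\varphi_c-\varphi_{m+1}\le\beta.$$
Adding neighboring inequalities gives $\varphi_m-\varphi_c\le2\rho$ and $\varphi_b-\varphi_{m+1}\le2\rho$. Every possible expression for $G_b$ or $G_c$ is therefore at most $2\rho$.

The covariance $k_t$ is positive semidefinite by (6), so $W_t(b,c)\le\sigma_t(b)+\sigma_t(c)\le2\sigma_t(a)$. Consequently
$$\Delta_a\le\rho\le2C_{\delta,t}\sigma_t(a).\tag{9}$$
In particular, $\sigma:=\sigma_t(a)$ is positive.

Now use (6) with $v=\psi_a$, for which $\langle v,h\rangle=h(a)=\sigma^2$. Cauchy–Schwarz gives $\|h\|^2\ge\sigma^4/k(a,a)$, so
$$\sigma^2\ge\sigma^4\Big(\frac1{k(a,a)}+\frac{N_t(a)}{\lambda}\Big)\ge\frac{\sigma^4}3\big(\mathbb 1[k(a,a)\le3]+N_t(a)\big).$$
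By (9), $N_t(a)+\mathbb 1[k(a,a)\le3]\le3/\sigma^2\le12C_{\delta,t}^2/\Delta_a^2$. The claim follows because $N_{t+1}(a)=N_t(a)+1$. $\square$

*Proof of Theorem 4.2.* Let $u$ belong to the set in (2), put $T=\lfloor u\rfloor$, and suppose $\tau_\delta\ge T$. Apply Lemma A.3 to the last occurrence of each index among the first $T$ queries. Since $C_{\delta,t}$ is nondecreasing,
$$T=\sum_aN_T(a)\le n_0+\sum_a\frac{12C_{\delta,u}^2}{\Delta_a^2}<u-1<T.$$
This is impossible, so $\tau_\delta<u$. $\square$

### A.3 Proof for Proposition 4.3

Under the stated hypotheses, Theorem 5 of Srinivas et al. (2010) gives $\gamma_t=O(\log^pt)$ at $\lambda=1$, with $p=1$ for the linear kernel and $p=d+1$ for the RBF kernel. Larger $\lambda$ only decreases $\gamma_t$. Hence $C_{\delta,u}^2\le A\ln^pu$ for $u\ge2$ and some constant $A$. Also $n_0=0$.

Take $u=13\cdot2^pA\Delta^{-2}\,n\ln^pn$. For large $n$ we have $\ln u\le2\ln n$, so the right side of the inequality inside (2) is at most $1+12u/13<u$. Thus $\tau_\delta\le u$. $\square$

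## B Additional Details on the Original Statements

Both examples use $D=\{z_1,\dots,z_n\}$, $m=1$, $\delta=1/2$ and the additive utility $U(S)=\sum_{i\in S}\varphi_i$. The noise is then zero, so it is $R$-sub-Gaussian for every $R$.

### B.1 The stopping test must use the current pair

The printed pseudo-code selects $(c,b)$ using $B_{t-1}$ and makes a query. It stops if $B_t(c,b)\le\varepsilon$ and returns the top $m$ indices of $\mu_t$. Take
$$k(i,j)=\mathbb 1[i=j],\quad\varphi=(10,-1,-10),\quad B=\sqrt{201},\quad R=0.01,\quad\varepsilon=19.5,\quad\lambda=3,$$
and break ties in the order $2,3,1$.

The first round selects $b=2$ and $c=3$, and queries $2$. Then $\mu_1=(0,-\frac14,0)$, $W_1(3,2)=\sqrt7/2$ and $C_{\delta,1}<14.2$, so $B_1(3,2)<19.1<\varepsilon$. The procedure stops with $\tau_\delta=1$, which agrees with $\lambda=1+2/\tau_\delta$. It returns index $3$ with probability one, although $\varphi_3<\varphi_1-\varepsilon$.

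### B.2 The stopping bound needs a normalization or an additive term

Take
$$k(i,j)=L\,\mathbb 1[i=j],\quad\varphi=(\sqrt L,0),\quad B=R=\varepsilon=1,\quad\lambda=2,$$
with $L$ large. For $t\le1$, one of the two points is unqueried, so $W_t(1,2)\ge\sqrt L$. Also $|\mu_t(1)-\mu_t(2)|\le\sqrt L$ and $C_{\delta,t}\ge1+\sqrt2$. Both gap indices are therefore at least $\sqrt{2L}>\varepsilon$, and neither version of the test stops.

The second query goes to the unqueried point. After it, $B_2(2,1)=-\sqrt L+O(\sqrt{\ln L})<0$. Thus $\tau_\delta=2$, which again agrees with $\lambda=1+2/\tau_\delta$.

However, $G_1=G_2=\sqrt L$, so at $u=3/2$,
$$\sum_a\frac{12C_{\delta,u}^2}{\max(\varepsilon,(\varepsilon+G_a)/3)^2}=O\Big(\frac{\ln L}L\Big).$$
For large $L$ the printed bound, which has no term $n_0$, would give $\tau_\delta\le3/2$.
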